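# Exponential separation of two Hessian-based sparse quadratures for Bayesian inverse problems with small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian approximation of a posterior at the MAP point can be parametrized by the eigenfunctions of its covariance or by those of the prior-preconditioned Hessian. Both represent the same measure, and they have been regarded as equivalent in the absence of truncation. We show that for sparse quadrature they can be exponentially far apart. We consider one-dimensional Darcy flow with finitely many pressure observations, noise level $\sigma\to0$, and prior covariance $\mathcal A^{-\alpha}$, $\alpha\ge1$. In the first parametrization, sparse Gauss–Hermite quadrature needs more than $\exp(\sigma^{-2/(\alpha+1)})$ points to compute posterior expectations, however the index set is chosen. The exponent $2/(\alpha+1)$ is sharp for $\alpha\ge2$. In the second parametrization, and even in the prior-based one, a number of points polynomial in $1/\sigma$ suffices. The cause is a delocalization of the data-informed directions over the eigenfunctions of the Gaussian posterior covariance.

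## 1. Introduction

Predictions from models with an uncertain spatially distributed coefficient are often expressed as expectations of a quantity of interest (QoI) under a Bayesian posterior. These are infinite-dimensional integrals, and each evaluation of the integrand costs a PDE solve. For Gaussian priors and a fixed noise level, sparse Gauss–Hermite quadrature attains dimension-independent rates under suitable regularity assumptions [6]. Accurate data, however, concentrate the posterior, and the quadrature points should then be adapted to it.

Chen, Villa and Ghattas [2] adapt them through the Gaussian approximation $\mathcal N(m_1,\mathcal C_1)$ at the maximum a posteriori (MAP) point, and build the sparse grid on the Karhunen–Loève (KL) expansion of $\mathcal C_1$. Schillings and Schwab [10] had instead rotated and rescaled the prior coordinates by the Hessian. For a Gaussian prior this yields the eigenbasis of the prior-preconditioned Hessian, which also underlies likelihood-informed sampling [3]. Appendix A of [2] concludes that the two parametrizations are equivalent when nothing is truncated. The argument identifies two square roots of one covariance. These define the same measure but differ by an orthogonal transformation, and sparse grids are not invariant under such transformations. We ask how much the choice of square root can cost.

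We answer this for the continuum version of the nonlinear test problem of [2], namely Darcy flow in $(0,1)$ with $K$ pressure observations. As $\sigma\to0$, the number $N$ of points needed to compute posterior expectations with vanishing error behaves as follows for the Gauss–Newton Hessian.

| Parametrization | Number of points |
|---|---|
| KL expansion of $\mathcal C_1$, $\alpha\ge1$ | $\sigma^{2/(\alpha+1)}\log N\to\infty$ is necessary |
| KL expansion of $\mathcal C_1$, $\alpha\ge2$ | $\log N=O(\sigma^{-2/(\alpha+1)}\log^2\sigma^{-1})$ suffices |
| Prior-preconditioned Hessian, $\alpha\ge1$ | $\log N=O(\log\sigma^{-1})$ suffices |
| KL expansion of the prior, $\alpha\ge1$ | $\log N=O(\log\sigma^{-1})$ suffices |

The lower bound also holds for the full Hessian when it is uniformly nondegenerate. It covers all admissible index sets, hence every a priori or adaptive construction.

The mechanism is as follows. With finitely many observations the posterior concentrates on a curved manifold, so a quadrature must leave the tangent space at the MAP point. We prove that a short combination of eigenfunctions of $\mathcal C_1$ can do so only if its prior norm is very large. A point of a sparse grid with $N$ indexes has at most $\log_2N$ nonzero coordinates, and the lower bound follows.

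Robustness of Hessian-based integration under concentration has been established for sparse quadrature [10], adaptive Gauss–Hermite quadrature [1], and importance sampling and quasi-Monte Carlo [7, 9, 11]. These results concern concentration at isolated nondegenerate points. Singular Hessians, for which the Gaussian approximation can be poor, are discussed in [11]. A poor approximation alone does not explain our lower bound, since the first three rows of the table use the same Gaussian measure. It is also known that the factorization of a covariance affects the efficiency of sparse grids [8]. We are not aware of an earlier separation of the two Hessian-based parametrizations, or of a small-noise lower bound for either that is valid for all index sets.

Section 2 describes the inverse problem, and Section 3 analyzes the two parametrizations. The quadrature bounds are proved in Section 4, and Section 5 concludes. Two auxiliary lemmas are proved in the appendices.

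## 2. Bayesian Inversion with Small Noise

This section introduces the model, its zero-noise limit, and its Gaussian approximation. Throughout, $\sigma$ is sufficiently small and $c,C$ denote positive constants independent of $\sigma$.

### 2.1. The inverse problem

Let $X=L^2(0,1)$, with norm $\|\cdot\|$, and let $\mathcal A=-\beta\,d^2/dx^2+\gamma$ with Neumann conditions and $\beta,\gamma>0$. The prior is $\mu_0=\mathcal N(m_0,\mathcal C_0)$, where $\mathcal C_0=\mathcal A^{-\alpha}$ and $\alpha\ge1$. Its eigenpairs satisfy $\lambda_j^0\asymp j^{-2\alpha}$ and $\psi_j^0\propto\cos((j-1)\pi x)$. The mean $m_0$ belongs to the Cameron–Martin space $E\subset H^1(0,1)$, whose norm is $\|h\|_{\mathcal C_0}=\|\mathcal C_0^{-1/2}h\|$. The prior has full support in $C[0,1]$.

The pressure solves $-(e^mu')'=0$ with $u(0)=1$ and $u(1)=0$. It is observed at points $0<x_1<\dots<x_K<1$, so that
$$
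\mathcal G_k(m)=u(x_k)=\int_{x_k}^1\rho_m\,dx,\qquad \rho_m=\frac{e^{-m}}{\int_0^1e^{-m}\,dx}.
$$
The map $\mathcal G$ takes values in $Y=\{z\in\mathbb R^K:1>z_1>\dots>z_K>0\}$. It extends holomorphically to $\|\operatorname{Im}m\|_\infty<1$, where $|\mathcal G_k|\le1/\cos1$.

The data $y$ may depend on $\sigma$, and we assume $y\to y_*\in Y$. This includes $y=\mathcal G(m_{\rm true})+\sigma\eta$. The posterior is
$$
d\mu^y=Z^{-1}e^{-\Phi}\,d\mu_0,\qquad \Phi(m)=\frac{|y-\mathcal G(m)|^2}{2\sigma^2}.
$$
This is the problem of [2, Section 5.2], with the mesh-width mollifiers replaced by point evaluations and without direct measurements of $m$ in the prior.

### 2.2. The zero-noise limit

Let $V=\operatorname{span}\{\cos l\pi x:1\le l\le K\}$ and $W=\{w\in C[0,1]:w\perp V\}$. Under the prior, $m=v+w$ with independent components $v\in V$ and $w\in W$. The following lemma is proved in Appendix A.

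**Lemma 2.1.**

(a) *For every $w\in W$, the map $v\mapsto\mathcal G(v+w)$ is a diffeomorphism of $V$ onto $Y$. Its Jacobian determinant has modulus at least $ce^{-C\|v+w\|_\infty}$.*

(b) *There is a finite measure $\mu_*$ with support $\{\mathcal G=y_*\}$ and the following property. Let $v$ have its prior law. Let $w_\sigma\in W$ be independent of $v$, converge in law to the prior law of $w$, and satisfy $\sup_\sigma\mathbb Ee^{a\|w_\sigma\|_\infty}<\infty$ for all $a>0$. Then, for bounded continuous $Q$,*
$$
(2\pi\sigma^2)^{-K/2}\,\mathbb E\big[(Qe^{-\Phi})(v+w_\sigma)\big]\to\int Q\,d\mu_* .
$$
*In particular, $Z\asymp\sigma^K$, and $\mu^y$ converges weakly to the normalization of $\mu_*$.*

(c) *If $\mathcal G(m_*)=y_*$, then $m\mapsto|\mathcal G'(m_*)(m-m_*)|$ is unbounded on the support of $\mu_*$ and is nonzero $\mu_*$-almost everywhere.*

### 2.3. The MAP point and the Hessian

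Let $m_1$ be any global minimizer over $E$ of $\mathcal J(m)=\Phi(m)+\frac12\|m-m_0\|_{\mathcal C_0}^2$. One exists because $E$ embeds compactly in $C[0,1]$. Put $L=\mathcal G'(m_1)$ and $p=\sigma^{-2}(\mathcal G(m_1)-y)$. Differentiation and the optimality condition give
$$
L^*z=-\rho_{m_1}\sum_{k=1}^Kz_k\big(\mathbf 1_{(x_k,1)}-\mathcal G_k(m_1)\big),\qquad m_1-m_0=-\mathcal C_0L^*p. \tag{2.1}
$$
The Gaussian approximation is $\mu_1=\mathcal N(m_1,\mathcal C_1)$, where
$$
\mathcal C_1^{-1}=\mathcal C_0^{-1}+H,\qquad H=\sigma^{-2}L^*L+R.
$$
Here $R=0$ for the *Gauss–Newton Hessian* and $R=p\cdot\mathcal G''(m_1)$ for the *full Hessian*. Both are considered in [2]. For the full Hessian we assume the uniform nondegeneracy $\mathcal C_1^{-1}\ge c\,\mathcal C_0^{-1}$, which is automatic when $R=0$.

Define
$$
\mathcal J_1(m_1+h)=\Phi(m_1+h)-\Phi(m_1)-p\cdot Lh-\tfrac12\langle Hh,h\rangle .
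$$
For $h\in E$ this equals $\mathcal J(m_1+h)-\mathcal J(m_1)-\frac12\|h\|_{\mathcal C_1}^2$. A Gaussian change of measure gives
$$
d\mu^y=Z_1^{-1}e^{-\mathcal J_1}d\mu_1,\qquad Z_1=Ze^{\mathcal J(m_1)}\det\big(I+\mathcal C_0^{1/2}H\mathcal C_0^{1/2}\big)^{1/2}. \tag{2.2}
$$

**Lemma 2.2.** *The quantities $\mathcal J(m_1)$, $\|m_1\|_{\mathcal C_0}$, $|p|$ and $\|R\|$ are bounded, and $\Gamma=L\mathcal C_0L^*$ satisfies $cI\le\Gamma\le CI$. Moreover, $Z_1\ge c$ for the Gauss–Newton Hessian and $Z_1\ge c\sigma^K$ for the full Hessian.*

*Proof.* By Lemma 2.1(a), $\mathcal G(v)=y$ for some $v\in V$ that stays bounded as $\sigma\to0$. Hence $\mathcal J(m_1)\le\mathcal J(v)\le C$, which bounds $\|m_1\|_{\mathcal C_0}$. By the same lemma, $L|_V$ has a bounded inverse. This gives the bounds on $\Gamma$ and, by (2.1), on $p$. Since $\rho_{m_1}$ is bounded, $\mathcal G''(m_1)$ is bounded as a bilinear form on $X$, so $\|R\|\le C$.

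If $R=0$, the determinant in (2.2) is $\det(I+\sigma^{-2}\Gamma)\ge c\sigma^{-2K}$. In general it is at least $c$, because its factors are bounded below and the negative part of $\mathcal C_0^{1/2}H\mathcal C_0^{1/2}$ has trace at most $\|R\|\operatorname{tr}\mathcal C_0$. Finally, $Z\ge c\sigma^K$. ∎

## 3. Hessian-based Parametrizations

We first define the parametrizations. We then bound how far a short KL sum can move from the tangent space $\ker L$.

### 3.1. Two square roots of the covariance

Let $\boldsymbol\xi=(\xi_j)_{j\ge1}$ be independent standard Gaussian variables. The prior-based parametrization is
$$
m=m_0+\sum_j\xi_j\phi_j^0,\qquad \phi_j^0=(\lambda_j^0)^{1/2}\psi_j^0. \tag{P}
$$
Let $(\lambda_j^1,\psi_j^1)$ be the eigenpairs of $\mathcal C_1$ in $X$, in nonincreasing order. The parametrization of [2] is
$$
m=m_1+\sum_j\xi_j\phi_j,\qquad\phi_j=(\lambda_j^1)^{1/2}\psi_j^1. \tag{KL}
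$$
Let $(\tilde\lambda_j,e_j)$ be the eigenpairs of $\mathcal C_0H$, orthonormal in $E$. The untruncated re-parametric formulation, as described in [2, Appendix A] following [10], is
$$
m=m_1+\sum_j\xi_j(1+\tilde\lambda_j)^{-1/2}e_j. \tag{RP}
$$
We use (RP) with the Gauss–Newton Hessian. Then $e_1,\dots,e_K$ span the range of $\mathcal C_0L^*$. The remaining eigenvalues vanish, and their eigenspace is $E\cap\ker L$. We fix its basis by continuing the Gram–Schmidt process in $E$ with $\phi_1^0,\phi_2^0,\dots$, omitting dependent vectors.

In both (KL) and (RP) the coefficient functions form an orthonormal basis of $(E,\|\cdot\|_{\mathcal C_1})$. Both series therefore converge almost surely in $C[0,1]$ and have law $\mu_1$.

### 3.2. Delocalization of the informed directions

The estimates below use only the following assumption, which makes sense for any forward map and in any space dimension. Let $\Pi_l$, $l\ge1$, be the spectral projector of $\mathcal A^{1/2}$ for the interval $[l-1,l)$.

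**Assumption 1.** *The following hold uniformly in $\sigma$.*

- **A.1** *For all $l,n\ge1$ and $z\in\mathbb R^K$, we have $\|L\Pi_l\|\le C/l$ and $\sum_{l>n}\|\Pi_lL^*z\|^2\ge c|z|^2/n$.*
- **A.2** *$\|R\|\le C$, $\ \mathcal C_1^{-1}\ge c\,\mathcal C_0^{-1}$, and $\mathcal J(m_1)\le C$.*

Condition A.1 says that the sensitivities $L^*z$ have the spectral decay of functions with jumps.

**Lemma 3.1.** *The problem of Section 2 satisfies Assumption 1.*

*Proof.* Condition A.2 is contained in Section 2.3. Since $\rho_{m_1}$ is bounded in $H^1$, integration by parts in (2.1) gives, for $j\ge1$,
$$
\langle L^*z,\cos j\pi x\rangle=\frac1{j\pi}\Big(\sum_kz_k\rho_{m_1}(x_k)\sin j\pi x_k+r_j\Big),\qquad\sum_jr_j^2\le C|z|^2.
$$
Also, $\rho_{m_1}\ge c$ and
$$
\sum_{n<j\le2n}\sin(j\pi x_k)\sin(j\pi x_{k'})=\tfrac n2\delta_{kk'}+O(1).
$$
The range of $\Pi_l$ is spanned by a bounded number of cosines, with $j+1\asymp l$. The first bound in A.1 follows. The second follows for large $n$, and hence for all $n$. ∎

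Write $\lambda_j^1=\kappa_j^{-2\alpha}$. The next lemma shows that no eigenfunction of high frequency $\kappa_j$ carries much of a sensitivity.

**Lemma 3.2.** *Under Assumption 1 there is $C_*$ such that $|L\psi_j^1|\le C/\kappa_j$ whenever $\kappa_j\ge C_*\sigma^{-1/\alpha}$. For the problem of Section 2, these eigenfunctions also satisfy $\|\psi_j^1\|_\infty\le C$.*

*Proof.* Put $\psi=\psi_j^1$, $\kappa=\kappa_j$, $\eta=\kappa^{2\alpha-1}\ge1$, and $U=(\mathcal C_0^{-1}-\kappa^{2\alpha}-\mathrm i\eta)^{-1}$. The eigenvalue equation reads
$$
\psi=-U\big(\sigma^{-2}L^*L\psi+R\psi+\mathrm i\eta\psi\big). \tag{3.1}
$$
Since $|s^{2\alpha}-\kappa^{2\alpha}|\ge\eta|s-\kappa|$ for $s\ge0$, we have $\|U\Pi_l\|\le C\eta^{-1}(1+|l-\kappa|)^{-1}$. Splitting the sums at $l=\kappa/2$ gives
$$
\|LUL^*\|\le\frac C\eta\sum_l\frac{l^{-2}}{1+|l-\kappa|}\le\frac C{\eta\kappa},\qquad
\|LU\|^2\le\frac C{\eta^2}\sum_l\frac{l^{-2}}{(1+|l-\kappa|)^2}\le\frac C{\eta^2\kappa^2}.
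$$
Applying $L$ to (3.1) yields
$$
|L\psi|\le C\sigma^{-2}\kappa^{-2\alpha}|L\psi|+C/\kappa.
$$
For large $C_*$ the first term on the right is absorbed.

The bracket in (3.1) now has norm at most $C\eta$. For the cosine basis, Cauchy–Schwarz gives $\|U\|_{X\to L^\infty}\le C(\sum_l\|U\Pi_l\|^2)^{1/2}\le C/\eta$. This proves the last claim. ∎

**Lemma 3.3.** *Under Assumption 1, let $n\ge\sigma^{-1/\alpha}$. For every $S\subset\mathbb N$ with $|S|\le n$ and every $z\in\mathbb R^K$,*
$$
\sum_{j\notin S}(z\cdot L\phi_j)^2\ge c|z|^2n^{-2\alpha-1}.
$$

*Proof.* Let $|z|=1$, $g=L^*z$ and $k=\lceil an\rceil$, where $a\ge\max\{1,2C_*\}$ is a large constant chosen at the end. Until then, all constants are independent of $a$. By A.1 there is a fixed integer $B$ such that $P=\sum_{k<l\le Bk}\Pi_l$ satisfies
$$
\|Pg\|^2\ge c/k,\qquad\|LP\|^2\le C/k.
$$
Write $[k^{2\alpha},(Bk)^{2\alpha}]=[s-r,s+r]$ and $\delta=k^{2\alpha}/2$. Let $P'$ be the spectral projector of $\mathcal C_1^{-1}$ for $\{\lambda:|\lambda-s|\ge r+\delta\}$. We use the argument of Davis and Kahan [4]. The identity
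$$
(\mathcal C_1^{-1}-s)P'P=P'HP+P'P(\mathcal C_0^{-1}-s)P
$$
implies $(r+\delta)\|P'P\|\le\|HP\|+r\|P'P\|$. Therefore
$$
\|P'P\|\le Ck^{-2\alpha}(\sigma^{-2}k^{-1/2}+1)\le Ca^{-1}k^{-1/2}.
$$
Since $\|Pg\|\le\|(I-P')g\|+\|PP'\|\|g\|$ and $\|g\|\le C$, we obtain $\|(I-P')g\|^2\ge c/k$ for large $a$.

The eigenfunctions spanning the range of $I-P'$ satisfy $k/2\le\kappa_j\le2Bk$. By Lemma 3.2, those with $j\in S$ contribute at most $Cn/k^2\le C/(ak)$ to $\|(I-P')g\|^2$. Fix $a$ so large that the others contribute at least half of this squared norm. Their eigenvalues are at least $(2Bk)^{-2\alpha}$, and the claim follows. ∎

**Proposition 3.4.** *Under Assumption 1, let $n\ge\sigma^{-1/\alpha}$. Every linear combination $h$ of at most $n$ of the functions $\phi_j$ satisfies*
$$
|Lh|\le C\sigma^2n^{\alpha+1/2}\|h\|_{\mathcal C_0}.
$$

*Proof.* Let $S$ index the functions used. For $j\notin S$, the orthogonality $\langle h,\phi_j\rangle_{\mathcal C_1}=0$ reads
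$$
\sigma^{-2}Lh\cdot L\phi_j=-\langle h,\phi_j\rangle_{\mathcal C_0}-\langle Rh,\phi_j\rangle.
$$
By A.2, the right side is the value at $\phi_j$ of a functional of norm at most $C\|h\|_{\mathcal C_0}$ on $(E,\|\cdot\|_{\mathcal C_1})$. Bessel's inequality gives
$$
\sigma^{-4}\sum_{j\notin S}(Lh\cdot L\phi_j)^2\le C\|h\|_{\mathcal C_0}^2.
$$
Apply Lemma 3.3 with $z=Lh$. ∎

**Remark 3.1.** No such bound holds for (RP), where the single function $e_1$ has $\|e_1\|_{\mathcal C_0}=1$ and $|Le_1|\ge c$. In the geometry of $E$, the normals to the tangent space are the regular functions $\mathcal C_0L^*z$. In the geometry of $X$, which defines the KL basis, they are the discontinuous functions $L^*z$.

## 4. Sparse Quadrature in the Small Noise Limit

After defining the quadrature, we prove the lower bound for (KL), the polynomial bounds for (P) and (RP), and the matching upper bound for (KL).

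### 4.1. Sparse quadrature

Let $\mathcal Q_\nu$ be the Gauss–Hermite rule with $\nu+1$ points. Set $\mathcal Q_{-1}=0$ and $\triangle_\nu=\mathcal Q_\nu-\mathcal Q_{\nu-1}$. A finite set $\Lambda$ of finitely supported multi-indexes is *admissible* if it is downward closed. The associated quadrature is
$$
\mathcal Q_\Lambda=\sum_{\boldsymbol\nu\in\Lambda}\bigotimes_j\triangle_{\nu_j}.
$$
Admissibility implies
$$
2^{|\operatorname{supp}\boldsymbol\nu|}\le\prod_j(\nu_j+1)\le|\Lambda|,\qquad\boldsymbol\nu\in\Lambda. \tag{4.1}
$$
Distinct tensor grids have distinct largest points. The union of the grids therefore has between $|\Lambda|$ and $|\Lambda|^2$ points, and we measure cost by $|\Lambda|$.

Define
$$
\widehat{\mathbb E}_\Lambda[Q]=\begin{cases}Z^{-1}\mathcal Q_\Lambda(Qe^{-\Phi})&\text{for (P)},\\ Z_1^{-1}\mathcal Q_\Lambda(Qe^{-\mathcal J_1})&\text{for (KL) and (RP)}.\end{cases}
$$
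Let $\mathcal T$ be the Gevrey class of smooth functionals on $C[0,1]$ satisfying
$$
\sup_m\|D^kQ(m)\|\le C_Q^{k+1}k^{5k/4},\qquad k\ge0,
$$
with $0^0=1$. It contains the constants, the QoI $u(0.5)$ of [2], and smooth cutoffs.

We call a family $(\Lambda_\sigma)$ *consistent* if $\widehat{\mathbb E}_{\Lambda_\sigma}[Q]-\mathbb E^{\mu^y}[Q]\to0$ for every $Q\in\mathcal T$. Equivalently, the normalization constant is computed with vanishing relative error and the usual ratio estimator has vanishing error.

Below, $\mathbb E$ applied to a function of $\boldsymbol\xi$ denotes Gaussian integration. We write $\mathcal S_T$ for the quadrature with index set $\{\sum_j\nu_j\le T\}$ in finitely many variables, and
$$
\mathcal E_T(x)=\sum_{i>T}\frac{x^i}{i!}\le e^x\min\Big\{1,\Big(\frac{ex}{T+1}\Big)^{T+1}\Big\},\qquad x\ge0. \tag{4.2}
$$
The following lemma is proved in Appendix B.

**Lemma 4.1.**

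(a) *For real $t$, $\mathcal Q_\nu(e^{t\xi})\le e^{t^2/2}$. The weight of $\mathcal Q_\nu$ at a point $\xi$ is at most $e^{-\xi^2/2}$.*

(b) *Let $f$ be smooth, with derivatives of at most exponential growth. Suppose that for finitely many $c_k\ge0$ and vectors $\boldsymbol s^{(k)}$ with $s_j^{(k)}\ge|t_j|$,*
$$
|\partial^{2\boldsymbol\nu}f(\boldsymbol\xi)|\le e^{\boldsymbol t\cdot\boldsymbol\xi}\sum_kc_k(\boldsymbol s^{(k)})^{2\boldsymbol\nu}\qquad\text{whenever }\textstyle\sum_j\nu_j=T+1.
$$
*Then $|(\mathbb E-\mathcal S_T)f|\le\sum_kc_k\,\mathcal E_T(|\boldsymbol s^{(k)}|^2/2)$.*

(c) *For bounded Lipschitz $f:\mathbb R\to\mathbb R$ and $M\ge1$,*
$$
\big|(\mathbb E-\mathcal Q_M)(fe^{t\xi-t^2/2})\big|\le CM^{-1/2}\big(\operatorname{Lip}f+(1+|t|)\|f\|_\infty\big).
$$

### 4.2. An exponential lower bound

A sparse quadrature in the KL basis gives almost no weight to points outside a slab around the tangent space.

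**Theorem 4.2.** *Under Assumption 1, use (KL) with an admissible set $\Lambda$. Put $N=|\Lambda|$ and $n=\max\{\log_2N,\sigma^{-1/\alpha}\}$. If $|Q|\le1$ and $Q$ vanishes on $\{|L(m-m_1)|\le\delta\}$, then*
$$
|\mathcal Q_\Lambda(Qe^{-\mathcal J_1})|\le CN^3\exp\big(-c\,\delta^2\sigma^{-4}n^{-2\alpha-1}\big).
$$

*Proof.* By (4.1), expanding the differences writes $\mathcal Q_\Lambda$ as a signed sum of at most $N^2$ tensor rules. Each has at most $N$ points, and each point $\boldsymbol\xi$ has at most $n$ nonzero coordinates.

Let $h=\sum_j\xi_j\phi_j$, so that $|\boldsymbol\xi|=\|h\|_{\mathcal C_1}$. By Lemma 4.1(a), the contribution of this point has modulus at most
$$
e^{-|\boldsymbol\xi|^2/2-\mathcal J_1(m_1+h)}=e^{\mathcal J(m_1)-\mathcal J(m_1+h)}\le e^{2\mathcal J(m_1)-\|h\|_{\mathcal C_0}^2/4}.
$$
The contribution vanishes unless $|Lh|>\delta$. In that case Proposition 3.4 gives $\|h\|_{\mathcal C_0}^2\ge c\delta^2\sigma^{-4}n^{-2\alpha-1}$. ∎

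We now return to the problem of Section 2, whose posterior has mass outside every such slab. Set
$$
\theta=\frac2{\alpha+1},\qquad\text{so that}\qquad\theta\ge\frac1\alpha,\qquad4-(2\alpha+1)\theta=\theta.
$$

**Theorem 4.3.** *Use (KL) with either Hessian. Let $\sigma\to0$ along a sequence on which $m_1$ converges in $C[0,1]$. For every $a>0$ there is $Q\in\mathcal T$ with $0\le Q\le1$ such that*
$$
\lim\mathbb E^{\mu^y}[Q]>0,\qquad\lim\ \sup_{\log_2|\Lambda|\le a\sigma^{-\theta}}\big|\widehat{\mathbb E}_\Lambda[Q]\big|=0,
$$
*where the supremum is over admissible sets. For any $\varepsilon>0$, the first limit can be made larger than $1-\varepsilon$ if $a$ is small enough. In particular, every consistent family satisfies*
$$
\sigma^{2/(\alpha+1)}\log|\Lambda_\sigma|\to\infty.
$$

*Proof.* Let $m_1\to m_*$. Since $p$ is bounded, $\mathcal G(m_*)=y_*$. By (2.1), $L\to L_*=\mathcal G'(m_*)$ in operator norm on $X$. Take
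$$
Q(m)=\chi\big(L_*(m-m_*),\|m\|^2\big),
$$
where $\chi:\mathbb R^K\times\mathbb R\to[0,1]$ is a compactly supported Gevrey function of order $5/4$ that vanishes when its first argument has length at most $2\delta$. The inner map is quadratic, and $\|m\|$ is bounded on the support of $Q$. Hence $Q\in\mathcal T$, and $Q$ vanishes on $\{|L(m-m_1)|\le\delta\}$ for small $\sigma$.

For $\log_2|\Lambda|\le a\sigma^{-\theta}$, Theorem 4.2 and Lemma 2.2 give
$$
|\widehat{\mathbb E}_\Lambda[Q]|\le C\sigma^{-K}\exp\Big(\big[3a-c\delta^2\max\{a,1\}^{-2\alpha-1}\big]\sigma^{-\theta}\Big).
$$
Given $a$, choose $\delta$ so large that the square bracket is negative. By Lemma 2.1(c), we can choose $\chi$ with $\int Q\,d\mu_*>0$. Lemma 2.1(b) then proves the first assertion.

Given $\varepsilon$, Lemma 2.1(c) provides a small $\delta$ and a $\chi$ for which $\lim\mathbb E^{\mu^y}[Q]>1-\varepsilon$. The bracket is then negative for small $a$.

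Finally, $m_1$ is bounded in $E$, so every sequence $\sigma\to0$ has a subsequence on which $m_1$ converges uniformly. For a consistent family, $\sigma^\theta\log|\Lambda_\sigma|$ therefore cannot stay bounded along any sequence. ∎

**Remark 4.1.** The functional $Q$ is fixed before $\Lambda$ is chosen. The theorem thus applies to index sets adapted to the QoI, including the goal-oriented construction of [2].

### 4.3. Polynomial upper bounds

For the rest of this section $R=0$, and constants may depend on $Q\in\mathcal T$. We write $F=Qe^{-\Phi}$, for which
$$
\sup_m\|D^kF(m)\|\le C\sigma^{-k},\qquad k=0,1,2. \tag{4.3}
$$
The coefficient functions of all three parametrizations are bounded in $E$, hence in $C[0,1]$. Thus $F$ has Lipschitz constant at most $C/\sigma$ in each $\xi_j$.

For (KL) and (RP) we represent the weight as a mixture of exponentials. With $h=m-m_1$, we have $e^{-\mathcal J_1}=e^{-\Phi}\exp(|Lh+\sigma^2p|^2/2\sigma^2)$. For $z\in\mathbb R^K$, define $\boldsymbol t=\boldsymbol t(z)$ by $\boldsymbol t\cdot\boldsymbol\xi=\sigma^{-2}z\cdot Lh$. Then
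$$
|\boldsymbol t|^2=\sigma^{-4}z\cdot L\mathcal C_1L^*z=\sigma^{-2}|z|^2-z\cdot(\Gamma+\sigma^2I)^{-1}z.
$$
In particular $|\boldsymbol t|\le|z|/\sigma$. The Gaussian moment generating function yields
$$
Qe^{-\mathcal J_1}=\int_{\mathbb R^K}F\,e^{\boldsymbol t\cdot\boldsymbol\xi-|\boldsymbol t|^2/2}\,\varpi(z)\,dz, \tag{4.4}
$$
where, by Lemma 2.2,
$$
\varpi(z)=(2\pi\sigma^2)^{-K/2}e^{z\cdot p-z\cdot(\Gamma+\sigma^2I)^{-1}z/2}\le C\sigma^{-K}e^{-c|z|^2}.
$$

**Theorem 4.4.** *For each of (P) and (RP) there is a consistent family of tensor-product rules with*
$$
|\Lambda_\sigma|\le C\sigma^{-(2K+2)^2}.
$$

*Proof.* For (P), put $e_j=\phi_j^0$. In both cases the span of $e_1,\dots,e_J$ contains $\phi_1^0,\dots,\phi_{J-K}^0$. In particular, the first $r=2K+1$ vectors span a space containing $V$.

Let $M=\lceil\sigma^{-2K-3}\rceil$ and $J=\lceil(\log\sigma^{-1})^{1/2}\rceil$. Use level $M$ for $j\le r$, level $J^4$ for $r<j\le J$, and level $0$ for $j>J$. The cardinality $(M+1)^r(J^4+1)^{J-r}$ satisfies the stated bound.

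Replace the first $r$ rules, one at a time, by exact integration. By Lemma 4.1(a) and (c), this changes $\widehat{\mathbb E}_\Lambda[Q]$ by at most $C\sigma^{-K-1}M^{-1/2}\le C\sigma^{1/2}$. For (P) we use $t=0$ and $Z\ge c\sigma^K$. For (RP) we use (4.4) and $Z_1\ge c$.

The resulting quantity is
$$
Z^{-1}\mathbb E[F(m^\sigma)],\qquad m^\sigma=m_0+\sum_{j\le J}\zeta_je_j, \tag{4.5}
$$
where the $\zeta_j$ are independent, standard Gaussian for $j\le r$, and distributed according to $\mathcal Q_{J^4}$ otherwise. This is immediate for (P). For (RP), equation (2.1) gives $m_1-m_0\in\operatorname{span}\{e_1,\dots,e_K\}$, and (4.5) follows from (2.2) by an affine substitution in the first $K$ variables.

It remains to verify the hypotheses of Lemma 2.1(b). The orthogonal projections onto $V$ in $X$ and in $E$ coincide. Since $V\subset\operatorname{span}\{e_1,\dots,e_r\}$, the $V$-component of $m^\sigma$ has its prior law and is independent of the $W$-component.

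Next, $m^\sigma$ converges in law to $\mu_0$. For a bounded Lipschitz test function, replacing the discrete $\zeta_j$ by Gaussian variables costs $O(J^{-1})$ by Lemma 4.1(c). The missing Gaussian tail satisfies
$$
\mathbb E\Big\|\sum_{j>J}\xi_je_j\Big\|_\infty\le\mathbb E\Big\|\sum_{j>J-K}\xi_j\phi_j^0\Big\|_\infty\to0
$$
by Jensen's inequality, because the second series is in law the first plus an independent centered term.

Finally, $E\subset H^1$ gives $\sum_je_j(0)^2\le C$ and $\sum_j|e_j(x)-e_j(x')|^2\le C|x-x'|$. By Lemma 4.1(a), $m^\sigma-m_0$ is sub-Gaussian at $0$ and has sub-Gaussian increments with variance parameter $C|x-x'|$. Dudley's inequality [12, Theorem 8.1.6] gives $\mathbb P(\|m^\sigma\|_\infty>s)\le Ce^{-cs^2}$, uniformly in $\sigma$.

By Lemma 2.1(b), (4.5) and $\mathbb E^{\mu^y}[Q]$ have the same limit. ∎

### 4.4. Sharpness of the exponent

We now construct a consistent family for (KL). It combines a tensor rule in the leading variables with a total-degree rule in the following ones.

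**Theorem 4.5.** *Use (KL) with the Gauss–Newton Hessian, and let*
$$
\theta'=\max\Big\{\frac2{\alpha+1},\frac2{2\alpha-1}\Big\}.
$$
*There are admissible sets with $\log|\Lambda_\sigma|\le C\sigma^{-\theta'}\log^2\sigma^{-1}$ such that*
$$
\widehat{\mathbb E}_{\Lambda_\sigma}[Q]-\mathbb E^{\mu^y}[Q]=O(\sigma^{1/2})\qquad\text{for every }Q\in\mathcal T.
$$
*For $\alpha\ge2$ we have $\theta'=\theta$, so the exponent in Theorem 4.3 is sharp.*

*Proof.* Put $\ell=\log\sigma^{-1}$ and
$$
n=\lceil\sigma^{-\theta'}\ell\rceil,\qquad T=\lceil\sigma^{-\min\{\theta,2/3\}}\rceil,\qquad J=\lceil\sigma^{-K-5}\rceil,\qquad M=\lceil n^2\sigma^{-2K-3}\rceil.
$$
Let $\Lambda_\sigma$ consist of the indexes with $\nu_j\le M$ for $j\le n$, with $\sum_{n<j\le J}\nu_j\le T$, and with $\nu_j=0$ for $j>J$. Its cardinality is at most $(M+1)^n(J+1)^T$, as required. Across the three blocks of variables, the quadrature is $\mathcal Q_M^{\otimes n}\otimes\mathcal S_T\otimes\mathcal S_0$, where $\mathcal S_0$ is evaluation at zero. The error functional is
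$$
(\mathbb E-\mathcal Q_M^{\otimes n})\otimes\mathbb E\otimes\mathcal S_0
+\mathcal Q_M^{\otimes n}\otimes(\mathbb E-\mathcal S_T)\otimes\mathcal S_0
+\mathbb E\otimes\mathbb E\otimes(\mathbb E-\mathcal S_0).
$$

We apply it to (4.4). In each term, two of the three factors are positive functionals that take a value at most one on their part of $e^{\boldsymbol t\cdot\boldsymbol\xi-|\boldsymbol t|^2/2}$. Since $Z_1\ge c$, it suffices to bound the error in each block, uniformly in the other variables, by a function whose integral against $e^{-c|z|^2}dz$ is $O(\sigma^{K+1/2})$.

Since $H\ge0$, the min–max principle gives $\lambda_j^1\le\lambda_j^0$, as observed in [2]. Thus $\kappa_j\ge cj$, and Lemma 3.2 yields
$$
\|\phi_j\|_\infty\le b_j:=Cj^{-\alpha},\qquad|t_j|\le C|z|\sigma^{-2}j^{-\alpha-1},\qquad j>n. \tag{4.6}
$$
From here on, $\boldsymbol t$ and $\boldsymbol b$ are restricted to the block under consideration.

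*First block.* By Lemma 4.1(a) and (c), the error is at most
$$
Cn(1+|z|)\sigma^{-1}M^{-1/2}\le C(1+|z|)\sigma^{K+1/2}.
$$

*Third block.* By (4.3), Lemma 4.1(b) applies with $T=0$ and $s_j=|t_j|+b_j/\sigma$. We apply it in finitely many variables and pass to the limit. The error is at most $C(e^{|\boldsymbol s|^2/2}-1)$, where
$$
|\boldsymbol s|^2\le C(1+|z|^2)\sigma^{-4}J^{-1}\le C(1+|z|^2)\sigma^{K+1}.
$$
Its integral is $O(\sigma^{K+1})$.

*Second block.* We have $(2\alpha-1)\theta'\ge2$ and $4-(2\alpha+1)\theta'\le\min\{\theta,2/3\}$. Hence (4.6) gives
$$
|\boldsymbol b|^2\le C\sigma^2/\ell,\qquad|\boldsymbol t|^2\le C|z|^2T/\ell^3,\qquad\sigma T^{3/2}\le C. \tag{4.7}
$$
Write $F$ as the average over $\omega\sim\mathcal N(0,I_K)$ of $F_\omega=Q\exp(\mathrm i\omega\cdot(\mathcal G-y)/\sigma)$. At a real point $m$, factor out the linear part of the phase:
$$
F_\omega(m+h)=e^{\mathrm i\omega\cdot\mathcal G'(m)h/\sigma}\,\Psi(h),\qquad
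\Psi(h)=Q(m+h)\,e^{\mathrm i\omega\cdot(\mathcal G(m+h)-\mathcal G'(m)h-y)/\sigma}.
$$
Let $q^2=(1+|\omega|)/\sigma$. For complex $h$ with $\|h\|_\infty\le1/2$, the exponential in $\Psi$ is holomorphic and has modulus at most $\exp(Cq^2\|h\|_\infty^2)$. For $1\le k\le2T+2$, we have $\sqrt k/q\le1/2$. Cauchy's estimate at this radius and polarization bound the $k$th derivative of the exponential at zero by $(Cq\sqrt k)^k$. In the same range $k^{5/4}\le Cq\sqrt k$, so Leibniz's rule gives, uniformly in $m$,
$$
\|D^k\Psi(0)\|\le Ce^{-k}\eta_k^k,\qquad\eta_k=Cq\sqrt k,\qquad0\le k\le2T+2.
$$

Because $t_j$ and $\omega\cdot\mathcal G'(m)\phi_j$ are real,
$$
|t_j+\mathrm i\omega\cdot\mathcal G'(m)\phi_j/\sigma|\le s_j:=\big(t_j^2+C|\omega|^2b_j^2/\sigma^2\big)^{1/2}.
$$
Apply Leibniz's rule again, grouping the terms by the number $k$ of derivatives that fall on $\Psi$. For $\sum_j\nu_j=T+1$ we obtain
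$$
\big|\partial^{2\boldsymbol\nu}(F_\omega e^{\boldsymbol t\cdot\boldsymbol\xi})\big|\le Ce^{\boldsymbol t\cdot\boldsymbol\xi}\sum_{k=0}^{2T+2}e^{-k}(\boldsymbol s^{(k)})^{2\boldsymbol\nu},\qquad\boldsymbol s^{(k)}=\boldsymbol s+\eta_k\boldsymbol b.
$$
By Lemma 4.1(b), the error for $F_\omega e^{\boldsymbol t\cdot\boldsymbol\xi-|\boldsymbol t|^2/2}$ is at most
$$
C\sum_{k=0}^{2T+2}e^{-k}\,e^{-|\boldsymbol t|^2/2}\,\mathcal E_T(|\boldsymbol s^{(k)}|^2/2). \tag{4.8}
$$

Set $\Theta=1+k+|\omega|^2+|z|^2$. By (4.7), $\sigma k\le C$ and $\sigma kT\le C\sqrt k$. Therefore
$$
|\boldsymbol s|^2-|\boldsymbol t|^2+\eta_k^2|\boldsymbol b|^2\le\frac{C\Theta}\ell,\qquad
\eta_k^2|\boldsymbol b|^2|\boldsymbol t|^2\le\frac{C\sqrt k\,(1+|\omega|)|z|^2}\ell\le\frac{C\Theta^2}\ell.
$$
It follows that $|\boldsymbol s^{(k)}|^2\le|\boldsymbol t|^2+C\Theta/\sqrt\ell$. When $\Theta\le\ell^2$, this is at most $CT/\ell$. Thus (4.2) gives
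$$
e^{-|\boldsymbol t|^2/2}\,\mathcal E_T(|\boldsymbol s^{(k)}|^2/2)\le e^{C\Theta/\sqrt\ell}\big(2^{-T}+\mathbf 1_{\{\Theta>\ell^2\}}\big).
$$
The combined weight in $k$, $\omega$ and $z$ is at most $Ce^{-c\Theta}$. Hence (4.8) integrates to $O(2^{-T}+e^{-c\ell^2})$, which is smaller than every power of $\sigma$. ∎

**Remark 4.2.** The theorems concern the continuum problem as $\sigma\to0$. They do not conflict with the experiments of [2], which use a fixed mesh and a noise level at which the Gaussian approximation is accurate. The exponent $(2K+2)^2$ in Theorem 4.4 has not been optimized.

## 5. Conclusions

Two square roots of the same Gaussian posterior covariance can lead to very different quadrature costs. For Darcy flow with pointwise pressure data, the eigenbasis of the prior-preconditioned Hessian admits consistent rules of size polynomial in $1/\sigma$. For $\alpha\ge2$, the KL basis of the same covariance requires $\exp(\sigma^{-2/(\alpha+1)+o(1)})$ points, and this many suffice. In the small noise limit the KL basis is thus exponentially more expensive even than the prior-based parametrization.

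Two questions remain open. For $1\le\alpha<2$, we locate the exponent only between $2/(\alpha+1)$ and $2/(2\alpha-1)$. In higher space dimensions, Theorem 4.2 applies whenever Assumption 1 holds, but the full separation would also require an analogue of Lemma 2.1.

## Appendix A. Proof of Lemma 2.1

(a) Let $I_0,\dots,I_K$ be the closed intervals cut out by the observation points. Define
$$
B_{kl}=\int_{I_k}\rho_m\cos(l\pi x)\,dx,\qquad0\le k,l\le K.
$$
Then $\mathcal G_k=B_{k0}+\dots+B_{K0}$. The derivative of $B_{k0}$ in the direction $\cos l\pi x$ is $-B_{kl}+B_{k0}\sum_iB_{il}$. Subtract $\sum_iB_{il}$ times column $0$ of $B$ from each column $l\ge1$, and then add all other rows to row $0$. This shows that the Jacobian determinant, in cosine coordinates, is $\pm\det B$. By multilinearity,
$$
\det B=\int_{I_0\times\dots\times I_K}\det(\cos l\pi s_k)_{k,l}\prod_k\rho_m(s_k)\,ds.
$$
The inner determinant is a nonzero multiple of the Vandermonde determinant of the numbers $\cos\pi s_k$, so it has constant sign. Since $\rho_m\ge e^{-2\|m\|_\infty}$, the Jacobian bound follows.

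The map is also proper into $Y$. Suppose $\|v_n\|_\infty\to\infty$ and $v_n/\|v_n\|_\infty\to\bar v$. Then $\bar v-\min\bar v$ is a nonzero polynomial of degree at most $K$ in $\cos\pi x$, and its interior zeros have multiplicity at least two. Its zero set therefore meets at most $K$ of the $K+1$ intervals. On a remaining interval the mass of $\rho_{v_n+w}$ tends to zero, so $\mathcal G(v_n+w)$ approaches $\partial Y$. A proper local diffeomorphism of $V$ into the convex set $Y$ is a covering map, hence a diffeomorphism.

(b) Let $v(w,z)$ be the inverse map, which is real analytic by the implicit function theorem. Let $\varrho$ be the prior density of $v$. For $z\in Y$ put
$$
g(w,z)=\frac{Q(v+w)\,\varrho(v)}{|\det D_v\mathcal G(v+w)|}\bigg|_{v=v(w,z)},
$$
and put $g=0$ for $z\notin Y$. The substitution $z=\mathcal G(v+w)$ shows that the expression in (b) equals $\mathbb E\,g(w_\sigma,y+\sigma\omega)$, where $\omega\sim\mathcal N(0,I_K)$ is independent of $w_\sigma$.

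The function $g$ is continuous on the open set $W\times Y$. By (a) and the Gaussian decay of $\varrho$, we have $|g|\le Ce^{C\|w\|_\infty}$. Convergence in law and uniform integrability give the limit $\mathbb E\,g(w,y_*)$, where $w$ has its prior law. This defines $\mu_*$ as the image, under $w\mapsto w+v(w,y_*)$, of a finite measure equivalent to that law. The map is a homeomorphism onto $\{\mathcal G=y_*\}$, which is therefore the support.

(c) Let $q$ be continuous with $0<q\le2$, with $q=1$ outside $(0,x_1)$, and with $\int\rho_{m_*}q=1$. Then $m=m_*-\log q$ satisfies $\mathcal G(m)=y_*$ and
$$
\mathcal G'(m_*)(m-m_*)=-y_*\int_0^1\rho_{m_*}\log q\,dx.
$$
Letting $q\to0$ on a short fixed subinterval proves unboundedness.

In particular, $f(w)=\mathcal G_1'(m_*)(w+v(w,y_*)-m_*)$ is a nonconstant real analytic function on $W$. The cosines belonging to $W$ span a dense subspace. At each zero of $f$, some partial derivative along these cosines is therefore nonzero. The zero set is thus covered by countably many sets $\{\tilde f=0,\ \partial_j\tilde f\ne0\}$, where $\tilde f$ is $f$ or one of its partial derivatives. Each such set meets every line in direction $j$ in a countable set, so it is a Gaussian null set by Fubini's theorem. ∎

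## Appendix B. Proof of Lemma 4.1

Let $\nu\ge1$, and let $H_\nu$ be the monic Hermite polynomial, with zeros $a_1,\dots,a_\nu$. The functional $\triangle_\nu$ is supported on $2\nu+1$ distinct points and annihilates polynomials of degree below $2\nu$. It is therefore a multiple of the divided difference on these points, and the multiple is $\triangle_\nu(H_\nu^2)=\nu!>0$. Markov's classical remainder formula [5] reads
$$
(\mathbb E-\mathcal Q_{\nu-1})f=\mathbb E\big[H_\nu(\xi)^2\,f[a_1,a_1,\dots,a_\nu,a_\nu,\xi]\big].
$$
By the Hermite–Genocchi formula, both functionals have the form $\int f^{(2\nu)}d\tau$ for a positive measure $\tau$ with all exponential moments. Both are invariant under reflection, so $\tau$ can be taken symmetric.

(a) Positivity gives $\mathcal Q_\nu(e^{t\xi})\le\mathbb Ee^{t\xi}=e^{t^2/2}$. Taking $t$ equal to a quadrature point and keeping only its term bounds the weight.

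(b) We telescope over the dimension, as in Wasilkowski and Woźniakowski [13]. With superscripts denoting the number of variables,
$$
\mathcal S_T^{(j-1)}\otimes\mathbb E-\mathcal S_T^{(j)}=\sum_{\substack{\nu_1+\dots+\nu_j=T+1\\ \nu_j\ge1}}\triangle_{\nu_1}\otimes\dots\otimes\triangle_{\nu_{j-1}}\otimes(\mathbb E-\mathcal Q_{\nu_j-1}).
$$
Tensoring with $\mathbb E$ in the remaining variables and summing over $j$ gives
$$
(\mathbb E-\mathcal S_T)f=\sum_{\sum_j\nu_j=T+1}\int\partial^{2\boldsymbol\nu}f\,d\tau_{\boldsymbol\nu},
$$
where each $\tau_{\boldsymbol\nu}$ is a product of symmetric positive measures. If $s_j\ge|t_j|$ for all $j$, symmetry implies $\int e^{\boldsymbol t\cdot\boldsymbol\xi}d\tau_{\boldsymbol\nu}\le\int e^{\boldsymbol s\cdot\boldsymbol\xi}d\tau_{\boldsymbol\nu}$. The hypothesis therefore yields
$$
|(\mathbb E-\mathcal S_T)f|\le\sum_kc_k\,(\mathbb E-\mathcal S_T)e^{\boldsymbol s^{(k)}\cdot\boldsymbol\xi}.
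$$
The representations above also show that $\mathcal S_T$ is nonnegative on monomials and exact for total degree at most $2T+1$. Hence $\mathcal S_Te^{\boldsymbol s\cdot\boldsymbol\xi}\ge\sum_{i\le T}(|\boldsymbol s|^2/2)^i/i!$, which proves (b).

(c) Put $\Omega=\sqrt M/4$. If $|t|>\Omega$, the claim follows from (a). Otherwise, let $f_\Omega$ be the convolution of $f$ with a Jackson kernel, that is, a probability density with Fourier transform supported in $[-\Omega,\Omega]$ and first absolute moment $C/\Omega$. Then $\|f-f_\Omega\|_\infty\le C\operatorname{Lip}f/\Omega$, and (a) bounds the contribution of $f-f_\Omega$ as required.

Bernstein's inequality gives $\|f_\Omega^{(k)}\|_\infty\le\Omega^k\|f\|_\infty$. Apply (b) in one variable with $T=M$ and $s=|t|+\Omega\le\sqrt M/2$. The contribution of $f_\Omega$ is at most $\|f\|_\infty\mathcal E_M(M/8)\le2^{-M}\|f\|_\infty$. ∎
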